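# Comparing conditional variance functions from triplicates: the exceptional error laws and the sub-Gaussian minimax exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**

We test whether $k\ge2$ location-scale regression models have the same conditional variance function, when each is observed three times at each of $n$ common covariate values. The means are arbitrary, the error laws are unknown, and the variance functions are only assumed to be bounded above and, on average, bounded below. Among error laws with finite moments of all orders, we show that exactly the normal and the generalized Dickman laws are exceptional, in the following sense. On compact sets of other laws, within a class with bounded moments, a single test attains the rate $n^{-1/4}$ against alternatives whose variances are bounded below and have ratios close to one. Arbitrarily near each exceptional law, no test detects such alternatives at any polynomial rate. We also find the worst case. Over all errors with a given sub-Gaussian constant larger than one, and with no restriction on the ratios, the minimax separation rate is $(\log n)^{-1/2+o(1)}$.

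**Key Words:** conditional variance; Dickman distribution; exponential tilting; functional equation; minimax testing; replicates.

## 1 Introduction

A comparison of variances is useful only if it does not mistake non-normality for heterogeneity (Box, 1953). Pardo-Fernández, Jiménez-Gamero and El Ghouch (2014) constructed tests for the equality of $k$ conditional variance functions that need no knowledge of the error laws. Their residuals come from kernel smoothing, which requires a real covariate and smooth curves. In the applications that motivate them, quality control and gene expression, the covariate is often only a label, such as a process setting or a gene. Smoothing is then unavailable, and the information comes from a few replicates, very often three. We ask for which error laws the comparison remains possible, and at what rate.

We keep their location-scale model and replace smoothness by replication. For distinct points $x_1,\dots,x_n$ of an arbitrary set, we observe
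$$Y_{jil}=m_j(x_i)+\sigma_j(x_i)\varepsilon_{jil},\qquad 1\le j\le k,\quad 1\le i\le n,\quad 1\le l\le r. \tag{1}$$
The errors are independent. Those of population $j$ have an unknown law $F_j$, which is *standardized*: it has mean zero and variance one. The functions $m_j$ are unrestricted. The null hypothesis is
$$H_0:\ \sigma_1(x_i)=\dots=\sigma_k(x_i)\quad\text{for all } i,$$
with the common function unspecified. Departures from it are measured by
$$\rho^2=\max_{j,j'}\frac1n\sum_{i=1}^n\{\sigma_j^2(x_i)-\sigma_{j'}^2(x_i)\}^2. \tag{2}$$
If $r\ge4$, each average in (2) has an unbiased estimator. If $r=2$, uniformly consistent testing is impossible. The critical case is $r=3$.

The effect of an unknown mean on variance estimation has been quantified under smoothness assumptions by Wang *et al.* (2008), Shen *et al.* (2020) and Aronow and Lopatto (2026). The closest testing results are those of Kotekal and Kundu (2025), who allow an arbitrary variance profile, with one observation per point and a sufficiently smooth mean. They show that heteroscedasticity can be detected at the rate $n^{-1/4}$ if the errors are known to be normal, and cannot be detected consistently if their law is unknown. Learning an error law from replicates is the subject of Kotlarski's (1967) lemma. Hart and Cañette (2011) do so by minimum distance for many small samples with varying locations and scales. These works do not determine how the difficulty of testing depends on an unknown error law.

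To see what is at stake, let $K_F$ be the cumulant generating function of $F$, read as a formal power series if necessary. The centred errors of a triplicate have moment generating function
$$\Psi_F(t)=\exp\sum_{l=1}^3K_F(t_l),\qquad t\in\mathcal T=\{t:t_1+t_2+t_3=0\}.$$
Call a series on $\mathcal T$ *additive* if it has the form $\sum_l\phi(t_l)$, and put $f(z)=zK_F'(z)$. Multiply the triplicate by $e^\ell$, where $\ell$ is small, random and centred. To second order, this changes $\log\Psi_F$ by an additive series plus $\frac12E(\ell^2)\{\sum_lf(t_l)\}^2$. A change of error law can imitate only additive terms. The following theorem, proved in the Appendix, says when the remaining term is also additive.

**Theorem 1** *Let $F$ be standardized, with finite moments of all orders. Then $\{\sum_lf(t_l)\}^2$ is additive if and only if, for some $\lambda\in\mathbb R$,*
$$K_F(z)=\frac2{\lambda^2}\int_0^1\frac{e^{\lambda zx}-1-\lambda zx}{x}\,dx, \tag{3}$$
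*where the right side is read as $z^2/2$ for $\lambda=0$.*

We denote the law (3) by $D_\lambda$. Thus $D_0$ is normal. For $\lambda\ne0$, $D_\lambda$ is the generalized Dickman law with parameter $2/\lambda^2$ (see Penrose and Wade, 2004), standardized and possibly reflected. The functional equation in Theorem 1 is known from quantum many-body problems (Sutherland, 1975), and its general solution involves elliptic functions (Braden and Byatt-Smith, 1999). The point here is that only the solutions (3) come from probability laws.

Section 2 defines the test. Section 3 shows that the laws $D_\lambda$ are exactly the local obstructions to the rate $n^{-1/4}$. Section 4 determines the minimax exponent over all sub-Gaussian errors. Section 5 concludes, and the Appendix contains all proofs.

We use the following notation. The numbers $k$ and $r$ are fixed, as are $\alpha,\beta>0$ with $\alpha+\beta<1$. Positive constants $c,C$ may change from line to line. To *tilt* a law by a nonnegative function is to multiply it by that function and renormalize. Compactness of sets of laws refers to weak convergence.

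## 2 The test statistic

**Assumption (A1):** For a given $M\ge2$ and all $i,j$, we have $0<\sigma_j(x_i)\le M$ and $n^{-1}\sum_i\sigma_j^2(x_i)\ge M^{-2}$.

**Assumption (A2):** The $F_j$ belong to a given class $\mathcal F$ of standardized laws with $\sup_{F\in\mathcal F}E_F|\varepsilon|^d<\infty$ for every $d\ge1$.

An example is the sub-Gaussian class $\mathcal G_\tau$, $\tau>1$. It consists of the standardized laws with $K_F(z)\le\tau z^2/2$ for all real $z$.

Let $U_{ji}\in\mathbb R^r$ be the vector of deviations of $Y_{ji1},\dots,Y_{jir}$ from their mean. Put $s_{ji}=|U_{ji}|/\sqrt{r-1}$ and $W_i=(U_{ji},s_{ji})_{j\le k}$. Let $\hat P_n$ be the empirical law of $W_1,\dots,W_n$.

A *model* consists of $k$ error laws in $\mathcal F$ and a law $\pi$ for $(\sigma_1,\dots,\sigma_k)$ on $[0,M]^k$ with $E\sigma_j^2\ge M^{-2}$. Drawing the scales from $\pi$, independently of the errors, gives a law $P$ for $W$. We put $\rho^2=\max_{j,j'}E(\sigma_j^2-\sigma_{j'}^2)^2$. The data correspond to the model in which $\pi$ is the empirical law of the scale vectors. Let $\mathcal N$ be the set of laws of $W$ under models with $\rho=0$.

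Choose weights $w_{\mathbf q}>0$, indexed by multi-indices, such that $\sum_{\mathbf q}w_{\mathbf q}E_PW^{2\mathbf q}\le2$ in every model. This is possible by (A2). Define
$$\Delta^2(P,Q)=\sum_{\mathbf q}w_{\mathbf q}(E_PW^{\mathbf q}-E_QW^{\mathbf q})^2,\qquad T=n\inf_{Q\in\mathcal N}\Delta^2(\hat P_n,Q). \tag{4}$$
The test rejects $H_0$ when $T>2/\alpha$.

For $\mathcal F=\mathcal G_\tau$ we take $w_{\mathbf q}=b^{|\mathbf q|}/\mathbf q!$, with $b>0$ so small that $E\exp(b|W|^2)\le2$ in every model. The Cauchy–Schwarz inequality then gives, for complex vectors $z$,
$$|E_Pe^{z\cdot W}-E_Qe^{z\cdot W}|\le\Delta(P,Q)\exp\{|z|^2/(2b)\}. \tag{5}$$

**Proposition 2** *Under (A1) and (A2), the test has level $\alpha$ for every $n$. Its power is at least $1-\beta$ whenever $\sqrt n\,\Delta(P,\mathcal N)>\sqrt{2/\alpha}+\sqrt{2/\beta}$.*

## 3 Asymptotics for local alternatives

Call an alternative *$\eta$-local* if, for all $i,j,j'$,
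$$\sigma_j(x_i)\ge1/M\qquad\text{and}\qquad|\log\{\sigma_j(x_i)/\sigma_{j'}(x_i)\}|\le\eta.$$
The number $\eta$ does not shrink with $n$, and the variance functions need not be close to constants.

**Theorem 3** *Suppose that $r=3$ and that (A1) holds.*

*(a) Assume (A2), and let $\mathcal C\subset\mathcal F$ be compact and contain none of the laws $D_\lambda$. There are $\eta,C>0$ such that the test has power at least $1-\beta$ against every $\eta$-local alternative with error laws in $\mathcal C$ and $\rho\ge Cn^{-1/4}$.*

*(b) Let $\lambda\in\mathbb R$ and $0<\eta\le1/2$. There are $c>0$ and standardized laws $F^{(n)},G^{(n)}$, both converging to $D_\lambda$ with all their moments, with the following property. Every test that has level $\alpha$ when the errors have law $G^{(n)}$ has power at most $\alpha+o(1)$ against some $\eta$-local alternative with error law $F^{(n)}$ and $\rho\ge c/\log n$.*

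*(c) Let $F$ be standardized, with all moments finite and a density $e^{-\phi}$, where $\phi\in C^2(\mathbb R)$ and $\phi',\phi''$ grow at most polynomially. There is $c>0$ such that, for each $\eta>0$ and large $n$, no test of level $\alpha$ has power $1-\beta$ against all $\eta$-local alternatives with error law $F$ and $\rho\ge cn^{-1/4}$. This holds for every fixed $r$, even if $F$ and the means are known.*

The test in (a) does not depend on $\mathcal C$. It keeps its level on all of $\mathcal F$, including any exceptional laws there.

The third and fourth cumulants of $D_\lambda$ are $\kappa_3=2\lambda/3$ and $\kappa_4=\lambda^2/2$. For $\lambda\ne0$, (3) shows that $D_\lambda$ is not sub-Gaussian. The next result follows at once.

**Corollary 4** *The conclusion of Theorem 3(a) holds at every non-normal law in $\mathcal F$ that is symmetric or sub-Gaussian. It also holds at every law in $\mathcal F$ with $8\kappa_4\ne9\kappa_3^2$, a condition satisfied by the standardized gamma, Poisson and lognormal laws.*

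## 4 Asymptotics for the minimax separation rate

We now drop locality and require power uniformly in the error laws. Let $\rho_n^*(r)$ be the infimum of those $\rho_0$ for which some test of level $\alpha$ has power at least $1-\beta$ whenever $\rho\ge\rho_0$. Both hypotheses are subject to (A1) and to $F_1,\dots,F_k\in\mathcal G_\tau$.

**Theorem 5** *For every $\tau>1$, $M\ge2$ and $k\ge2$, as $n\to\infty$,*
$$c(\log n)^{-1/2}\le\rho_n^*(3)\le(\log n)^{-1/2+o(1)}.$$
*In comparison, $\rho_n^*(2)\ge c$, and $\rho_n^*(r)\asymp n^{-1/4}$ for $r\ge4$. The test of Section 2 attains the upper bounds.*

The main assertion is the upper bound for $r=3$. The lower bound uses normal errors under the alternative. Hence no sub-Gaussian law, even one that is discrete, skew or dependent on $n$, gives a worse exponent than the normal law. The exponent does not depend on $\tau$ or $M$, and the unknown common variance function does not change it.

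Some tail condition is needed for any uniform statement of this kind.

**Proposition 6** *Suppose that $r=3$ and that (A1) holds.*

*(a) Let $\mathcal F$ consist of the standardized laws with $E\exp(|\varepsilon|^\gamma/L)\le2$, where $\gamma>1$ and $L>0$. For each $\rho_0>0$, the power of the test tends to one uniformly over $\rho\ge\rho_0$.*

*(b) There are standardized laws $F,G$, with all exponential moments finite, such that every test of level $\alpha$ under errors $G$ has power at most $\alpha+o(1)$ against some alternative with errors $F$ and $\rho\ge1/4$.*

## 5 Conclusions

Locally, three replicates give the same rate as four, except near one explicit one-parameter family of error laws. That family contains the normal law, which is least favourable among sub-Gaussian laws at the level of exponents. A fourth replicate therefore changes the rate when the errors may be close to normal but cannot be assumed normal.

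Several questions remain. We have not removed the $o(1)$ in Theorem 5, or found the minimax rate for $1<\gamma<2$. Theorem 3(b) concerns neighbourhoods of $D_\lambda$ and does not give the exact rate at a fixed Dickman law. Finally, $T$ involves an infinite-dimensional minimization, whose computation we have not studied.

## 6 Appendix

### 6.1 Preliminary results

In the upper bounds, $P$ comes from a model with scales $\sigma_j$ and errors $F_j$. The law $Q\in\mathcal N$ comes from a model with common scale $\sigma_0$ and errors $G_j$, and $\Delta(P,Q)\le\delta$. We number the populations so that the pair $(1,2)$ attains the maximum defining $\rho$.

Let $\mu_j(d)$ and $\tilde\mu_j(d)$ be the $d$th moments of the sample standard deviation of $r$ errors from $F_j$ and $G_j$, respectively. For each integer $d\ge0$, they are bounded above and away from zero, by (A2) and Hölder's inequality. Put $a_j(d)=\log\{\tilde\mu_j(d)/\mu_j(d)\}$, so that $a_j(0)=a_j(2)=0$. Comparing the moments of $s_1^ds_2^{d'}$ gives, for fixed $d,d'$,
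$$E\sigma_1^d\sigma_2^{d'}=e^{a_1(d)+a_2(d')}E\sigma_0^{d+d'}+O(\delta). \tag{6}$$
In particular,
$$\rho^2=\{e^{a_1(4)}+e^{a_2(4)}-2\}E\sigma_0^4+O(\delta). \tag{7}$$

The next three lemmas serve the lower bounds.

**Lemma 7** *Put a prior on the scale values that gives probability $1-o(1)$ to a set of alternatives. Suppose that the resulting joint law of the $U_{ji}$ is within total variation distance $\vartheta$ of their law under a null configuration. Then every test that has level $\alpha$ at that configuration, for all means, has power at most $\alpha+\vartheta+o(1)$ against one of those alternatives, for suitable means.*

**Proof** Give the $m_j(x_i)$ independent uniform priors on $[-L,L]$. For fixed $n$ and $L\to\infty$, under either hypothesis, the cell averages become uniform and independent of the $U_{ji}$, up to a vanishing error in total variation. Compare the two average rejection probabilities. □

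The following identity is a planar form of the fixed-point equation that defines the Dickman laws.

**Lemma 8** *Let $p,q,\nu>0$ satisfy $p+q=1$ and $\nu pq\lambda^2=2$. Let $G$ be the standardized infinitely divisible law with*
$$K_G(z)=\nu pq\int_0^1\chi(\lambda zx)\frac{dx}x,\qquad\chi(z)=q(e^z-1-z)+p(e^{-z}-1+z).$$
*Let $F$ be the law of $\{\xi+\lambda(B-p)\}/\sqrt{1+2/\nu}$, where $\xi\sim G$ and $B\sim\mathrm{Bernoulli}(p)$ are independent. Let $\sigma=Z\sqrt{1+2/\nu}$, where $Z$ has density $\nu z^{\nu-1}$ on $(0,1)$. Then $F$ is standardized and $E\Psi_F(\sigma t)=\Psi_G(t)$ on $\mathcal T$. Moreover, $E\sigma^2=1$ and $\mathrm{Var}(\sigma^2)=4/\{\nu(\nu+4)\}$.*

**Proof** On $\mathcal T$ we have $e^{t_1+t_2}=e^{-t_3}$, and hence $\prod_l(q+pe^{t_l})=1+pq\sum_l\chi(t_l)$. Since $zK_G'(z)=\nu pq\chi(\lambda z)$,
$$\frac d{dz}\{z^\nu\Psi_G(zt)\}=\nu z^{\nu-1}\Psi_G(zt)\prod_l(q+pe^{\lambda zt_l}).$$
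Integrating over $(0,1)$ proves the identity. The other claims follow from $\lambda^2pq=2/\nu$ and $EZ^d=\nu/(\nu+d)$. □

**Lemma 9** *Fix $0<\kappa\le\min\{1/4,(\tau-1)/2\}$. Let $Z,Z'$ be independent standard normal variables and put $Z^*=Z\,I(|Z|\le\kappa/\theta)$, where $0<\theta<1$. Let $G$ be the law of $(1+\sqrt2\theta Z^*)^{1/2}Z'$. Then $G\in\mathcal G_\tau$. A centred triplicate from $G$ is within total variation distance $Ce^{-c/\theta^2}$ of a centred normal triplicate with common random variance $1+\theta Z^*$.*

**Proof** The first claim holds because $Z^*$ is symmetric and $1+\sqrt2\kappa\le\tau$. For $0\le y\le\kappa/(2\theta)$, completing the square gives $Ee^{-yZ^*}=e^{y^2/2}\{1+O(e^{-c/\theta^2})\}$. On $\mathcal T$ we have $2\sum_lt_l^4=|t|^4$ and $t_l^2\le2|t|^2/3$. Thus, for $|t|^2\le\kappa/\theta^2$, both characteristic functions equal
$$\exp(-|t|^2/2+\theta^2|t|^4/8)\{1+O(e^{-c/\theta^2})\}.$$
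Both are at most $e^{-|t|^2/4}$ everywhere. By Plancherel's identity, the densities are within $Ce^{-c/\theta^2}$ in $L_2$. To pass to $L_1$, use the Cauchy–Schwarz inequality on the disc of radius $1/\theta$ and Gaussian tail bounds outside it. □

We now prepare the main estimate. For $F\in\mathcal G_\tau$, put $S(x)=K_F(x)+K_F(-x)$ and $g(x)=xS'(x)$. The function $e^{S(x)}=E\cosh\{x(\varepsilon_1-\varepsilon_2)\}$ is a series in $x^2$ with nonnegative coefficients, beginning with $1+x^2$. By convexity,
$$0\le xK_F'(x)\le K_F(2x)\le2\tau x^2,\qquad\log(1+x^2)\le g(x)\le4\tau x^2, \tag{8}$$
and $g(x)/x$ is nondecreasing for $x>0$.

We repeatedly use two facts about a random scale $\sigma$. If the ratio of two tilting functions is nondecreasing, then the tilted laws are stochastically ordered. For ordered laws, if $c_1\le d\phi/d(\sigma^2)\le c_2$, then the increase in the mean of $\phi$ lies between $c_1$ and $c_2$ times the increase in the mean of $\sigma^2$.

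Let $P_t$ be the law of $\sigma$ tilted by $e^{S(\sigma t)}$, and put
$$\Lambda(t)=\log Ee^{S(\sigma t)},\qquad V(t)=E_t\sigma^2-E\sigma^2.$$
Since $\sigma\partial_\sigma S(\sigma t)=g(\sigma t)$, the laws $P_t$ increase with $t\ge0$. Also $V'(t)=\mathrm{Cov}_t\{\sigma^2,g(\sigma t)/t\}$. If $\sigma\le M$, then $V(1)\ge c\,\mathrm{Var}(\sigma^2)$, because $e^{S(\sigma)}-\sigma^2$ is nondecreasing.

**Lemma 10** *Let $F\in\mathcal G_\tau$, $0\le\sigma\le M$ and $E\sigma^2\ge1/(2M^2)$. Suppose that, for $1\le u\le t\le\sqrt N/3$,*
$$\mathrm{Var}_t\{g(\sigma t)/t\}\ge4V(t)-C_0t^2/N, \tag{9}$$
$$2\log Ee^{\{S(\sigma t)+S(\sigma u)+S(\sigma(t+u))\}/2}\le\Lambda(t)+\Lambda(u)+\Lambda(t+u)+C_0t^4/N. \tag{10}$$
*Then $\mathrm{Var}(\sigma^2)\le N^{-1+o(1)}$ as $N\to\infty$, uniformly for fixed $\tau,M,C_0$.*

**Proof** Otherwise there is $\zeta>0$ such that $V(1)\ge N^{3\zeta-1}$ along a sequence. Let $R$ be the first $t\ge1$ with $V(t)=N^{\zeta-1}t^2$. Since $V$ is nondecreasing and at most $M^2$, we have $N^\zeta\le R\le MN^{(1-\zeta)/2}$. For large $N$,
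$$V(t)\ge N^{\zeta-1}t^2\quad(1\le t\le R),\qquad V(R)/V(1)\le R^{2-4\zeta}. \tag{11}$$
We obtain a contradiction by showing that $V$ grows almost quadratically.

*Step 1: polynomial growth.* Put $p=1/(4M^4)$ and $q_t=\max\{q:P_t(\sigma\ge q)\ge p\}$. Then $q_t$ is nondecreasing, and $q_t\ge1/(2M)$ by the lower bound on $E\sigma^2$. Both $\{\sigma\le q_t\}$ and $\{\sigma\ge q_t\}$ have $P_t$-probability at least $p$.

Let $X,Y$ be nondecreasing functions of $\sigma$ that vanish at $q_t$. Then
$$\mathrm{Cov}_t(X,Y)\ge p\,E_t(XY).$$
Indeed, for an independent copy, $(X-X')(Y-Y')$ is nonnegative, and it is at least $XY+X'Y'$ when the two scales lie on opposite sides of $q_t$.

Fix $1\le L\le R/2$ and put
$$g^*(x)=\sup_{y\in[0,2ML],\,y\ne x}\frac{|g(y)-g(x)|}{|y-x|}.$$
By the Hardy–Littlewood inequality applied to $g'$, the set $\{x\in[0,2ML]:g^*(x)>y\}$ has measure at most $Cg(2ML)/y$. The map $t\mapsto tq_t$ increases at rate at least $1/(2M)$. Hence $g^*(tq_t)\le Cg(2ML)/L$ for at least half of the $t\in[L,2L]$.

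For such $t$, take $X=\{g(\sigma t)-g(q_tt)\}/t$ and $Y=\sigma^2-q_t^2$. Then $|X|\le2Mg^*(tq_t)|Y|$. By (9) and (11),
$$V(t)\le E_tX^2\le C\frac{g(2ML)}LV'(t).$$
Put $\omega(t)=g(t)/t^2$, which is at most $4\tau$. Integration gives
$$\log\{V(2L)/V(L)\}\ge c/\omega(2ML)\ge c'.$$
Iterate this inequality, and separately integrate it against $dL/L$, using (8) and (11). This yields
$$V(u)\le C(u/t)^cV(t)\quad(1\le u\le t\le R),\qquad\int_{1/(2M)}^{MR}\frac{dt}{t\,\omega(t)}\le C\log R. \tag{12}$$

*Step 2: localization.* Divide $\sigma$ by $(E\sigma^2)^{1/2}$ and rescale the argument of $S$ to compensate. This changes only constants, so assume $E\sigma^2=1$. Fix a small $\kappa$ with $1/\kappa$ an integer, and put $\eta=1/\log R$.

By stochastic ordering and (12), for $0\le t\le2R^{1-\kappa}$,
$$E_t|\sigma^2-1|\le V(t)+\mathrm{Var}(\sigma^2)^{1/2}\le CR^{-c\kappa}.$$
Hence $P_t(|\sigma-1|>\eta/2)\le1/2$ in this range.

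For $t\ge1$, the log likelihood ratios of $P_t$ to $P_0$ and of $P_{2t}$ to $P_t$ are nondecreasing in $\sigma$. On $\sigma\ge1/2$, their derivatives are at least $tS'(\sigma t)\ge ct$. Use the first ratio for the lower tail and the second for the upper tail. We get
$$P_t(|\sigma-1|>\eta)\le2e^{-c\eta t},\qquad R^\kappa\le t\le R^{1-\kappa}.$$
This is smaller than every power of $1/N$.

We now condition the law of $\sigma$ on $|\sigma-1|\le\eta$, keeping $V$ for the original function. For arguments in $[R^\kappa,R^{1-\kappa}]$, the tilted means change negligibly, and (10) persists with a larger $C_0$. To check the latter, note that restricting the measure decreases the left side and changes the right side negligibly. Renormalizing then adds a nonnegative constant twice on the left and three times on the right.

*Step 3: choice of a mesh.* This is a standard quantitative differentiation argument (see Cheeger, 2012). The functions $\log g(e^x)$ and $\log V(e^x)$ are nondecreasing. By (8) and (11), their increments over $[0,\log R]$ sum to at most
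$$(4-4\zeta)\log R+C. \tag{13}$$
Take an interval of maximal integer length in $[2\kappa\log R,(1-2\kappa)\log R]$, and let $x$ be uniform on it. Partition it into cells of length $\kappa^j$. For either function, let $d_j$ be the slope of its chord over the cell containing $x$.

Then $(d_j)$ is a nonnegative martingale with bounded mean, so $E\sqrt{d_j}$ is bounded and nonincreasing. Given $\kappa'>0$, there is therefore an index $2\le j\le2+C/\kappa'$ at which $E\sqrt{d_j}$ drops by at most $\kappa'$ for both functions. Now
$$E\{(\sqrt{d_{j+1}}-\sqrt{d_j})^2\mid\text{cell}\}=2\sqrt{d_j}\,\{\sqrt{d_j}-E(\sqrt{d_{j+1}}\mid\text{cell})\}.$$
By the Cauchy–Schwarz inequality, we can thus choose $\kappa'$, depending only on $\kappa$, so that $E\{|d_{j+1}-d_j|I(d_j\le1/\kappa)\}\le\kappa^2$.

Put $h=\kappa^j$. It is at most $\kappa^2$ and is bounded below independently of $N$. Let $A_i\ge1$ and $B_i\ge0$ be the slopes of the two functions on the cell $[y_i,y_i+h]$. Markov's inequality and monotonicity show that all but a fraction $O(\kappa)$ of the cells are *good*, in the following sense: $A_i,B_i\le1/\kappa$ and, uniformly in $0\le\theta\le1$,
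$$\begin{aligned}g(e^{y_i+\theta h})&=g(e^{y_i})[1+A_ih\{\theta+O(\kappa)\}],\\V(e^{y_i+\theta h})&=V(e^{y_i})[1+h\{B_i\theta+O(\kappa(1+B_i))\}].\end{aligned} \tag{14}$$
Here and below, the constants do not depend on $\kappa$.

*Step 4: the sharp exponent.* Put $t_i=e^{y_i+\kappa h}$. On a good cell, take $t=t_i$ and $t+u=e^{y_i+(1-\kappa)h}$, so that $u=th\{1+O(\kappa)\}$. Define
$$H(\theta)=\log E\exp\{(1-\theta)S(\sigma t)+\theta S(\sigma(t+u))\},$$
and let $P^\theta$ be the corresponding tilted law. It lies between $P_t$ and $P_{t+u}$. Apply Jensen's inequality under $P^{1/2}$ to the left side of (10), and use $\Lambda(u)\le E_uS(\sigma u)$. This gives
$$H(0)+H(1)-2H(1/2)\ge(E_t-E_u)S(\sigma u)-Ct^4/N. \tag{15}$$

The left side of (15) equals
$$\int_0^{1/2}(E^{\theta+1/2}-E^\theta)\{S(\sigma(t+u))-S(\sigma t)\}\,d\theta.$$
Since $\eta=o(\kappa h)$, (14) applies at $\sigma t$ and $\sigma(t+u)$. The derivative with respect to $\sigma^2$ of the expression in braces is therefore at most $\frac12g(t)A_ih(1+C\kappa)$.

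The log tilting function of $P^\theta$ has derivative $(1-\theta)g(\sigma t)+\theta g(\sigma(t+u))$ in $\log\sigma$. By (14), $P^\theta$ lies between $P_{t^-}$ and $P_{t^+}$, where $t^\pm$ is $e^{y_i+(\theta\pm C\kappa)h}$ truncated to $[t,t+u]$. Hence
$$(E^{\theta+1/2}-E^\theta)\sigma^2\le\tfrac12V(t)h(B_i+C\kappa)(1+C\kappa).$$
The left side of (15) is thus at most
$$\tfrac18\,\omega(t)t^2h^2V(t)\,A_i(B_i+C\kappa)(1+C\kappa).$$

For the right side, extend the geometric sequence $(t_i)$ to the left. Choose $J$ with $t_{i-J}\le(1-\eta)u<t_{i-J+1}$. This integer does not depend on $i$ and stays bounded as $N\to\infty$. Use $dS(\sigma u)/d(\sigma^2)=g(\sigma u)/(2\sigma^2)$, the monotonicity of $t\omega(t)$, and the first part of (12). They give
$$(E_t-E_u)S(\sigma u)\ge\tfrac12\,\omega(t_{i-J})t^2h^2V(t)(1-C\kappa^c).$$

The same monotonicity and the second part of (12) show that the averages of $1/\omega(t_i)$ and $1/\omega(t_{i-J})$ over all cells are bounded. We may therefore discard the vanishing fraction of cells on which $\omega(t_{i-J})<N^{-\zeta/2}$. On the remaining cells, (11) makes the term $Ct^4/N$ in (15) negligible. Consequently,
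$$A_i(B_i+C\kappa)\ge4(1-C\kappa^c)\,\omega(t_{i-J})/\omega(t_i).$$
By the inequality of arithmetic and geometric means and $4\sqrt y\ge4+2\log y$,
$$A_i+B_i\ge4-C\kappa^c+2\log\omega(t_{i-J})-2\log\omega(t_i).$$

Since $\omega$ is bounded above and $1/\omega$ has bounded average, both logarithms have bounded mean square. By the Cauchy–Schwarz inequality, the excluded cells contribute $O(\sqrt\kappa)$ to the average of their difference. Over all cells that difference telescopes, and its boundary terms contribute $o(1)$ for the same reason.

The average of $A_i+B_i$ is therefore at least $4-C\kappa^c-o(1)$. The total increment bounded in (13) is then at least $(1-4\kappa)\{4-C\kappa^c-o(1)\}\log R$. For small $\kappa$, this is a contradiction. □

### 6.2 Proofs of main results

**Proof of Theorem 1** Under (3) with $\lambda\ne0$, we have $\sum_lf(t_l)=2\lambda^{-2}(\sum_le^{\lambda t_l}-3)$ on $\mathcal T$. Its square is additive because $e^{\lambda(t_1+t_2)}=e^{-\lambda t_3}$. For $\lambda=0$, use $|t|^4=2\sum_lt_l^4$.

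Conversely, write $t=(a,b,c)$ with $c=-a-b$, and $u(z)=f'(z)/2=z+pz^2+\cdots$. The operator $\partial_a\partial_b(\partial_a-\partial_b)$ annihilates additive series. Applied to the square, it gives
$$u'(a)\{u(b)-u(c)\}+u'(b)\{u(c)-u(a)\}+u'(c)\{u(a)-u(b)\}=0.$$
Put $v(a)=u(-a)$. Set $b=-a-c$ and take the terms of order zero and one in $c$:
$$(uv)'=v-u,\qquad(uv')'-u'-2v'+2p(u-v)=0.$$
Let $I=u+v+2puv$. Substituting the first equation in the second and integrating gives $uv'=v+I$, and hence $u'v=-u-I$. It follows that $uvI'=2I(uv)'$. Thus $I=q(uv)^2$ for a real constant $q$.

With $Q=-uv$, we obtain
$$u-v=Q',\qquad u+v=2pQ+qQ^2,\qquad Q'^2=4Q+(2pQ+qQ^2)^2. \tag{16}$$
So the formal series $Q$ solves
$$Q''=2+(2pQ+qQ^2)(2p+2qQ),\qquad Q(0)=Q'(0)=0.$$
It therefore converges near zero. So does $K_F$, and $F$ has exponential moments.

Suppose that $q\ne0$. By (16), the even function $Q$ is real analytic on a bounded interval $(-L,L)$ and tends to infinity at its endpoints. The functions $u$ and $K_F$ continue analytically along this interval. A moment generating function is singular at each finite endpoint of its interval of convergence (Lukacs, 1970, Chapter 7). Hence the continuation is the true cumulant generating function on $(-L,L)$.

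By convexity, $2u(a)\ge K_F'(a)>0$ and $-2v(a)\ge-K_F'(-a)>0$ for $0<a<L$. Thus $1/u+1/v$ stays bounded as $a\uparrow L$. But (16) gives $1/u+1/v=-(2p+qQ)$, a contradiction.

Therefore $q=0$ and $Q''=2+4p^2Q$. Solving gives $u(z)=(e^{\lambda z}-1)/\lambda$ with $\lambda=2p$, or $u(z)=z$ if $p=0$. This is (3). □

**Proof of Proposition 2** Let $P$ correspond to the data. Independence gives $E\Delta^2(\hat P_n,P)\le2/n$. Under $H_0$, $P\in\mathcal N$. Both claims follow from Markov's inequality and the triangle inequality. □

**Proof of Theorem 3** (a) By Proposition 2, it suffices to find $\eta,c>0$ such that $\Delta(P,\mathcal N)\ge c\rho^2$ for all $\eta$-local models with errors in $\mathcal C$. If there are none, there is a sequence of pairs $P,Q$ with $\eta\to0$, $\rho>0$ and $\delta=o(\rho^2)$. We pass to subsequences freely.

Put $\ell=\log(\sigma_1/\sigma_2)$, so that $|\ell|\le\eta$ and $E\ell^2\asymp\rho^2\to0$. Let the subscript $[z]$ denote tilting by $\sigma_2^z$. For fixed integers $d,d'\ge0$ and $z=d+d'$, (6) and Taylor's formula give
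$$\log E\sigma_0^z+a_1(d)+a_2(d')=\log E\sigma_2^z+dE_{[z]}\ell+\tfrac12d^2\mathrm{Var}_{[z]}\ell+o(\rho^2). \tag{17}$$
As in Kotlarski's lemma, we eliminate $\sigma_0$ by differencing with $d+d'$ fixed. Writing $\nabla^2$ for the central second difference,
$$\nabla^2a_1(d)+\nabla^2a_2(d')=\mathrm{Var}_{[d+d']}\ell+o(\rho^2),\qquad d,d'\ge1. \tag{18}$$

For $i=0,1,2$, we may assume that $E\{\sigma_2^z(\ell/\rho)^i\}$ converges for all complex $z$ to $L_i(z)=\int x^z\,d\nu_i(x)$. Here $\nu_i$ is a finite signed measure on $[1/M,M]$. For real $z$, $\mathrm{Var}_{[z]}\ell/\rho^2$ then converges to
$$h(z)=\{L_0(z)L_2(z)-L_1(z)^2\}/L_0(z)^2\ge0.$$
By (18), $h(d+d')-h(d+1)-h(d'+1)+h(2)=0$. So $h$ agrees with an affine function $h_0$ at $2,3,\dots$.

Carlson's theorem (Boas, 1954, Chapter 9) implies that an entire function of exponential type, with polynomial growth on vertical lines, is zero if it vanishes at all large integers. It applies to $L_0L_2-L_1^2-h_0L_0^2$. Thus $h=h_0$ on $\mathbb R$. Being nonnegative, $h$ is constant.

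Now (18) and $a_j(0)=a_j(2)=0$ give
$$a_j(d)=b_jd(d-2)+o(\rho^2),\qquad b_j=-a_j(1),\quad j=1,2.$$
By (18), $b_1+b_2=O(\rho^2)$. Comparing (17) at $(1,0)$ and $(0,1)$ gives $b_1-b_2=O(\rho)$. Hence $b_1,b_2\to0$. By (7), they cannot both be $o(\rho^2)$. Suppose that $|b_1|\ge c\rho^2$, the other case being identical, and that $F_1\to F\in\mathcal C$. By (A2), all moments converge.

Let $\Psi_F^{[d]}$ be the homogeneous part of $\Psi_F$ of degree $d$. Comparing the moments of $U_1$ gives
$$E\sigma_1^d\,\Psi_{F_1}^{[d]}=E\sigma_0^d\,\Psi_{G_1}^{[d]}+O(\delta).$$
With (6), this becomes $\Psi_{G_1}^{[d]}=e^{a_1(d)}\Psi_{F_1}^{[d]}+O(\delta)$. Let $\Theta$ be the Euler operator, which multiplies the part of degree $d$ by $d$. Coefficient by coefficient,
$$\frac{\log\Psi_{G_1}-\log\Psi_{F_1}}{b_1}\longrightarrow\frac{\Theta(\Theta-2)\Psi_F}{\Psi_F}=\Big\{\sum_lf(t_l)\Big\}^2+\sum_l\{t_lf'(t_l)-2f(t_l)\}.$$
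The left side is additive, and additivity is preserved by such limits. By Theorem 1, $F=D_\lambda$ for some $\lambda$. This contradicts $F\in\mathcal C$.

(b) Use Lemma 8 with $\nu=2\eta^{-1}\log n$. If $\lambda\ne0$, let $p$ be the smaller root of $\nu p(1-p)\lambda^2=2$, for large $n$. If $\lambda=0$, apply the lemma with $p=1/2$ and $(8/\nu)^{1/2}$ in place of $\lambda$. In both cases, the cumulants of $F$ and $G$ converge to those of $D_\lambda$.

Under the null, take all scales equal to one and errors $G$. Under the alternative, take errors $F$ and draw all $kn$ scales independently as in the lemma. The two laws of the $U_{ji}$ coincide.

Since $-\nu\log Z$ is standard exponential, the alternative is $\eta$-local and satisfies (A1) with probability at least $1-kne^{-\nu\eta}\to1$. For the same reason, $\nu(\sigma^2-1)$ has bounded fourth moment. Chebyshev's inequality gives $\rho^2\ge\mathrm{Var}(\sigma^2)\ge c/\log^2n$ with probability tending to one. Apply Lemma 7.

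(c) We use the usual random-sign construction. Let $p_\theta$ be the density of $e^\theta(\varepsilon_1,\dots,\varepsilon_r)$. The assumptions give $\sqrt{p_\theta}=\sqrt{p_0}+\theta\psi+O(\theta^2)$ in $L_2$, where $\psi^2/\sqrt{p_0}\in L_2$. Hence, in $L_2$,
$$\{(p_\theta+p_{-\theta})/2\}^{1/2}=(p_0+\theta^2\psi^2)^{1/2}+O(\theta^2)=\sqrt{p_0}+O(\theta^2).$$
Take zero means, $\sigma_1(x_i)=e^{\pm\theta}$ with independent signs, and all other scales equal to one. Then $\rho\ge\theta$ for small $\theta$. The squared Hellinger distance of the mixture from the null is $O(n\theta^4)$. Choose $\theta=cn^{-1/4}$ with $c$ small. □

**Proof of Theorem 5** *Upper bound for $r=3$.* Let $\delta\to0$ and put
$$N=\lfloor\log(1/\delta)/\{\log\log(1/\delta)\}^2\rfloor,$$
so that $\delta e^{O(N\log N)}\le\delta^{1/2}$. By Proposition 2 with $\delta=Cn^{-1/2}$, by (7) and by symmetry, it suffices to prove that $e^{a_1(4)}-1\le N^{-1+o(1)}$.

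We first use population 2 to make the null scale almost constant. The sequence $v(d)=E\sigma_0^{d+2}/E\sigma_0^d$ is nondecreasing, with values in $[M^{-2},M^2]$. Let $d$ maximize $v(d)-M^2d/N$ over the even integers $d\ge0$. Then $d\le N$, and $v(d+L)-v(d)\le M^2L/N$ for all even $L\ge0$.

Let $\tilde\sigma$ have the law of $\sigma_0$ tilted by $\sigma_0^d$. Let $\sigma$ have the law of $\sigma_1$ after $\pi$ is tilted by $\sigma_2^d$. For $\mathbf t\in\mathcal T$, put
$$\Gamma(\mathbf t)=E\Psi_{F_1}(\sigma\mathbf t),\qquad\tilde\Gamma(\mathbf t)=E\Psi_{G_1}(\tilde\sigma\mathbf t).$$
These are the values of $E(s_2^de^{\mathbf t\cdot U_1})/E(s_2^d)$ under $P$ and $Q$.

By (5) and Cauchy's estimates, the two numerators differ by at most $\delta e^{O(N\log N)}$ for complex $|\mathbf t|\le2\sqrt N$. So do the denominators, and $E_Qs_2^d\ge M^{-d}$. On that ball, $\Gamma$ and $\tilde\Gamma$ are bounded by $e^{CN}$, and at real points they are at least one. Hence $\log\Gamma$ and $\log\tilde\Gamma$, together with their derivatives up to order four, differ by $O(\delta^{1/2})$ for real $|\mathbf t|\le\sqrt N$.

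In particular,
$$E\sigma^2=E\tilde\sigma^2+O(\delta^{1/2}),\qquad E\sigma^4=e^{a_1(4)}E\tilde\sigma^4+O(\delta^{1/2}).$$
Since $E\tilde\sigma^4\ge(E\tilde\sigma^2)^2\ge M^{-4}$, we get
$$e^{a_1(4)}-1\le C\,\mathrm{Var}(\sigma^2)+O(\delta^{1/2}).$$
It remains to verify (9) and (10) for $\sigma$ and $F_1$.

By (8), tilting $\tilde\sigma$ by $\Psi_{G_1}(\tilde\sigma\mathbf t)$ is stochastically dominated by tilting it by $\tilde\sigma^L$, whenever $L\ge2\tau M^2|\mathbf t|^2$. By the choice of $d$, for $|\mathbf t|\ge1$ the former tilt raises $E\tilde\sigma^2$ by at most
$$C|\mathbf t|^2/N. \tag{19}$$

At $(a,b)=(t,-t)$, differentiation gives
$$\partial_a\partial_b\log\Gamma(a,b,-a-b)=E_t\sigma^2-\mathrm{Cov}_t(X,Y),$$
where $X=\sigma K_{F_1}'(\sigma t)$ and $Y=-\sigma K_{F_1}'(-\sigma t)$. Both are nondecreasing in $\sigma$, so the covariance is nonnegative. The same formula holds for $\tilde\Gamma$, whose mixed derivative is therefore at most $E\tilde\sigma^2+Ct^2/N$ by (19). Thus $\mathrm{Cov}_t(X,Y)\ge V(t)-Ct^2/N$. Since $X+Y=g(\sigma t)/t$ and $\mathrm{Var}(X+Y)\ge4\,\mathrm{Cov}(X,Y)$, (9) follows.

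Next take $\mathbf t=(t,u,-t-u)$. By the Cauchy–Schwarz inequality, the left side of (10) is at most $\log\Gamma(\mathbf t)+\log\Gamma(-\mathbf t)$. Put $X_\pm=\log\Psi_{G_1}(\pm\tilde\sigma\mathbf t)$. By (8), its derivative in $\tilde\sigma^2$ lies in $[0,Ct^2]$. Now $\log Ee^{X_\pm}$ is at most the mean of $X_\pm$ under the tilt by $e^{X_\pm}$. By (19), it is therefore at most $EX_\pm+Ct^4/N$. Jensen's inequality gives
$$EX_++EX_-\le\sum_l\log\tilde\Gamma(t_l,-t_l,0).$$
Replacing $\tilde\Gamma$ by $\Gamma$ proves (10). Lemma 10 completes the upper bound.

*Lower bound for $r=3$.* Take $\theta=c(\log n)^{-1/2}$ in Lemma 9, with $c$ small. Under the null, use unit scales and errors $G$. Under the alternative, use normal errors and independent variances $1+\theta Z^*$ in all $kn$ cells. The total variation distance between the laws of the $U_{ji}$ tends to zero, and $\rho\ge\theta$ with probability tending to one. Apply Lemma 7.

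*The case $r=2$.* Let $v_1,v_2$ be independent and uniform on $\{1-\kappa,1+\kappa\}$, with $\kappa$ as in Lemma 9. Let $G\in\mathcal G_\tau$ be the centred normal mixture with variance $v_1$. The difference of two independent errors from $G$ is a centred normal mixture with variance $v_1+v_2$. So is the difference of two normal errors with common variance $(v_1+v_2)/2$. Drawing these variances independently in all cells gives $\rho\ge c$ with probability tending to one. Apply Lemma 7.

*The case $r\ge4$.* Write $U_j=(U_j^1,\dots,U_j^r)$. The polynomial $(U_j^1-U_j^2)^2(U_j^3-U_j^4)^2/4$ has mean $E\sigma_j^4$, and $s_1^2s_2^2$ has mean $E\sigma_1^2\sigma_2^2$. Hence $\rho^2\le C\Delta(P,\mathcal N)$, and Proposition 2 gives the upper bound. The lower bound is Theorem 3(c) with normal errors. □

**Proof of Proposition 6** (a) By compactness and Proposition 2, it suffices to show that $\Delta(P,Q)=0$ implies $\rho=0$. Equality of the moments gives, for all $d$,
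$$E\{\sigma_2^d\Psi_{F_1}(\sigma_1t)\}/E\sigma_2^d=E\{\sigma_0^d\Psi_{G_1}(\sigma_0t)\}/E\sigma_0^d.$$
As $d\to\infty$, the tilted law of $\sigma_0$ concentrates at the top of its support. Passing to a subsequence and rescaling, we get $\Psi_{G_1}(t)=E\Psi_{F_1}(Zt)$, where $Z\ge0$ is bounded and $EZ^2=1$. We show that $Z=1$. Then $a_1(4)=0$, likewise $a_2(4)=0$, and (7) gives $\rho=0$.

The moment generating functions $\mathcal M_{F_1}$ and $\mathcal M_{G_1}$ are entire of finite order. By the theorems of Hadamard and Marcinkiewicz, a zero-free one belongs to a normal law (Lukacs, 1970, Chapter 7).

Suppose first that $G_1$ is normal. Then $\Psi_{G_1}=1$ on the complex line spanned by $(1,e^{2\pi\mathrm i/3},e^{4\pi\mathrm i/3})$. Comparing homogeneous parts shows that $\Psi_{F_1}=1$ there. So $\mathcal M_{F_1}$ is zero-free and $F_1$ is normal. Hence $EZ^4=1$ and $Z=1$.

Otherwise, $\mathcal M_{G_1}$ has a zero $z$. At $t=(z,\bar z,-2\,\mathrm{Re}\,z)$ we get
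$$E\{|\mathcal M_{F_1}(Zz)|^2\mathcal M_{F_1}(-2Z\,\mathrm{Re}\,z)\}=0.$$
So $Z$ takes finitely many values. Let $z_*$ be the largest and $p$ its probability. By convexity of $K_{F_1}$, $\Psi_{G_1}(t)/\Psi_{F_1}(z_*t)\to p$ as real $|t|\to\infty$. Both numerator and denominator satisfy $\Psi(t)\Psi(-t)=\prod_l\Psi(t_l,-t_l,0)$. Taking $t=(a,a,-2a)$ and $a\to\infty$ gives $p^2=p^3$. Thus $Z=1$.

(b) Repeat the construction in the proof of Theorem 3(b) with the fixed values $\nu=8$, $\lambda=1$ and $p=1/2$. Assumption (A1) holds with probability tending to one, and $\rho^2\to2\,\mathrm{Var}(\sigma^2)=1/12$ in probability. Apply Lemma 7. □
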